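# Tightness of the Mixed-Integer Semidefinite Relaxation of Joint Admission Control and Beamforming: A Sharp Admission Threshold under Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the mixed-integer semidefinite relaxation that Ni and So proposed for joint admission control and multicast beamforming, in which an $n$-antenna transmitter serves $Q$ of $M$ users at minimum power. Its known approximation guarantee grows linearly with the number of users, yet in small simulations it is nearly tight when at most half of the users are admitted. We ask what fraction can be admitted before tightness is lost, and we answer this for i.i.d. Rayleigh channels with equal service targets. If $2\le n=o(M)$ and $Q/M\to a\in(0,1)$, then the relative relaxation gap vanishes in probability if and only if $a\le\alpha^*=0.2846\ldots$. Our main result describes the region below this threshold for fixed $n\ge2$. If $0<a<\alpha^*$, then the gap is $O(1/M)$ in probability, but the probability that the relaxation is exact stays bounded away from both zero and one. If $Q/M\to0$, then exactness fails with probability at most $(Q/M)^2$, up to a power of $\ln(M/Q)$. A matching lower bound holds once $Q$ exceeds a fixed power of $\ln(M/Q)$.**

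***Index Terms*—admission control, multicast beamforming, mixed-integer SDP, exact relaxation, Rayleigh fading, phase transition.**

## I. Introduction

Semidefinite relaxation (SDR) is a standard tool for multicast beamforming [1]. Its worst-case loss is proportional to the number of users who must be served [2]. When the transmitter may choose which $Q$ of the $M$ users to serve, one obtains the joint admission control and beamforming (JABF) problem. Xu, Hong, and Luo [3] relaxed both the beamformer and the admission variables and proved an $O(Q(M-Q+1))$ approximation bound. Ni and So [4] kept the admission variables binary, gave an outer approximation algorithm for the resulting mixed-integer SDR, and proved a bound of $8M$. Their experiments with $n=4$ antennas and $M=16$ users showed much better behavior: the approximation ratio was almost one whenever $Q\le M/2$.

This suggests that selecting users optimally can by itself make SDR tight. It is then natural to ask how selective the transmitter must be, and whether the relaxation becomes exact or merely accurate. Existing theory does not settle either point. Rank reduction gives exactness for $Q\le3$ [5]. The exactness results for random quadratic programs in [6], [7] let the dimension tend to infinity and involve no selection of constraints. Here the number of constraints may grow while the dimension stays fixed, and the admitted channels are dependent because an optimization problem has selected them.

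We answer both questions under i.i.d. Rayleigh fading. First, we show that the critical admitted fraction in a large network is $\alpha^*\approx0.2847$, for any number of antennas with $2\le n=o(M)$. This step rests on a link with outage minimization, a formulation used for multicasting in [8]. The outage-optimal covariance was conjectured by Telatar [9], studied in [10], and determined for single-antenna receivers by Abbe, Huang, and Telatar [11]. The crossover from one active antenna to several is familiar in that literature, and our threshold follows from it fairly directly.

Our main contribution is the finer analysis below the threshold, for fixed $n$. Exactness depends on the few users whose constraints are active, so the outage limit cannot decide it. Maximizers of empirical counts are usually studied on the cube-root scale [12], whereas we need the scale $1/Q$. We reach that scale by bounding the expected volume of the set of near-optimal beamformers. This gives an approximation ratio of $1+O(1/M)$ in probability at any fixed admitted fraction below $\alpha^*$. It also shows that, for $Q$ not too small, exactness fails with probability $(Q/M)^2$ up to powers of $\ln(M/Q)$. We are not aware of earlier bounds of either kind.

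We write $[M]=\{1,\ldots,M\}$, and $(\cdot)^H$ for the Hermitian transpose. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the *spectral* norm of a matrix. The set of $n\times n$ Hermitian positive semidefinite matrices of unit trace is $\mathcal D$. For $W\in\mathcal D$ with principal unit eigenvector $v$, we put
$$\varepsilon(W)=1-\lambda_{\max}(W)=\|W-vv^H\|.$$

## II. System Model and Problem Formulation

A transmitter with $n\ge2$ antennas sends a common message to single-antenna users. The channels $h_1,\ldots,h_M$ are independent $\mathcal{CN}(0,I_n)$ vectors, as in the experiments of [4]. All noise powers and signal-to-noise ratio targets are normalized to one. Given $Q\in[M]$, the problem and its relaxation are

$$v^*_{\rm JABF}=\min_{w\in\mathbb C^n,\ \beta\in\{0,1\}^M}\Big\{\|w\|^2:\ |w^Hh_i|^2\ge\beta_i\ \ \forall i,\ \ \sum_i\beta_i\ge Q\Big\},\tag{JABF}$$

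$$v^*_{\rm MISDR}=\min_{W\succeq0,\ \beta\in\{0,1\}^M}\Big\{\operatorname{tr}W:\ h_i^HWh_i\ge\beta_i\ \ \forall i,\ \ \sum_i\beta_i\ge Q\Big\}.\tag{MISDR}$$

Let $R=v^*_{\rm JABF}/v^*_{\rm MISDR}\ge1$. The relaxation is *exact* if $R=1$.

It is convenient to normalize the power. A pair $(W,t)\in\mathcal D\times\mathbb R$ *serves* a channel $h$ if $h^HWh\ge t$. Let $N(W,t)$ be the number of users it serves. Then
$$\tau:=1/v^*_{\rm MISDR}=\max\{t:\ N(W,t)\ge Q\text{ for some }W\in\mathcal D\}.$$
Restricting $W$ to rank one gives $\tau_1:=1/v^*_{\rm JABF}$, so that $R=\tau/\tau_1$. We call $W\in\mathcal D$, and the pair $(W,\tau)$, *optimal* if $N(W,\tau)\ge Q$.

For a unit vector $w$, let $T(w)$ be the $Q$-th largest of the numbers $|w^Hh_i|^2$. Transmitting along $w$ to its $Q$ best users takes power $1/T(w)$, and $T(w)\le\tau_1\le\tau$.

## III. Tightness of (MISDR) under Rayleigh Fading

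### A. The Admission Threshold

For $h\sim\mathcal{CN}(0,I_n)$, let $F(W,t)=\Pr(h^HWh\ge t)$. If $W$ has $k$ eigenvalues equal to $1/k$, then $h^HWh$ is the mean of $k$ independent unit exponentials, and $F(W,t)$ equals
$$F_k(t)=e^{-kt}\sum_{j<k}\frac{(kt)^j}{j!}.$$
The theorem of Abbe, Huang, and Telatar [11] states that, for every $t>0$,
$$\max_{W\in\mathcal D}F(W,t)=\max_{k\in[n]}F_k(t).\tag{1}$$

Let $t^*=1.2564\ldots$ be the positive root of $e^t=1+2t$, and put $\alpha^*=e^{-t^*}=0.2846\ldots$. Since $F_1(t)-F_2(t)=e^{-2t}(e^t-1-2t)$, we have $F_2(t)>F_1(t)$ for $0<t<t^*$. Moreover,
$$F_k(t)-F_{k+1}(t)=\frac{e^{-kt}(kt)^k}{k!}\left(\int_0^t\Big(1+\frac{u}{kt}\Big)^ke^{-u}\,du-1\right).$$
The last factor increases with $k$, and it is nonnegative at $k=1$ when $t\ge t^*$. Hence (1) gives
$$F(W,t)\le e^{-t}\qquad\text{for all }W\in\mathcal D,\ t\ge t^*.\tag{2}$$

**Theorem 1 (Admission Threshold).** *Let $M\to\infty$, $Q/M\to a\in(0,1)$, and $2\le n=o(M)$. Define $q_k$ by $F_k(q_k)=a$, and put*
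$$R_n(a)=\frac{\max_{k\in[n]}q_k}{\ln(1/a)}.$$
*Then $R-R_n(a)\to0$ in probability. If $a\le\alpha^*$, then $R_n(a)=1$. If $a>\alpha^*$, then $R_n(a)\ge R_2(a)>1$.*

*Proof.* Since $q_1=\ln(1/a)$, the last two claims follow from the comparison of the $F_k$ above.

Put $q=\max_{k\in[n]}q_k$ and fix $\eta\in(0,q_1)$. By the law of large numbers, $q_k\to1$ as $k\to\infty$, and there is a $c>0$ such that
$$F_k(q_k+\eta)\le a-c,\qquad F_k(q_k-\eta)\ge a+c\qquad\text{for all }k.$$
Hoeffding's inequality at a fixed matrix then gives $\tau\ge q-\eta$ and $\tau_1\ge q_1-\eta$ with probability tending to one.

For the converse, let $\phi$ be zero below $q+\eta$, one above $q+2\eta$, and linear in between. By (1), $\mathbb E\phi(h^HWh)\le a-c$ on $\mathcal D$. With independent random signs $s_i$, symmetrization and contraction [13] give
$$\mathbb E\sup_{W\in\mathcal D}\Big|\frac1M\sum_i\phi(h_i^HWh_i)-\mathbb E\phi(h^HWh)\Big|\le\frac4{\eta M}\,\mathbb E\Big\|\sum_is_ih_ih_i^H\Big\|.$$
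The last expectation is at most $2\mathbb E\|\sum_i(h_ih_i^H-I_n)\|+\sqrt M$, which is $O(\sqrt{nM})$ by the Gaussian sample covariance bound [14]. Thus $\tau\le q+2\eta$ with probability tending to one. The same argument over rank-one matrices gives $\tau_1\le q_1+2\eta$. Since $q$ is bounded and $\eta$ is arbitrary, the theorem follows. ∎

### B. Accuracy and Exactness Below the Threshold

From now on, write
$$\alpha=Q/M,\qquad\ell=\ln(M/Q).$$

**Theorem 2 (Accuracy and Probability of Exactness).** *Fix $n\ge2$ and $\alpha_0\in(0,\alpha^*)$. There are constants $C,c>0$, depending only on $n$ and $\alpha_0$, such that the following hold whenever $1\le Q\le\alpha_0M$.*

(a) *(Exactness) With probability at least $1-\ell^C\alpha^2$, every optimal $W$ has rank one.*

(b) *(Accuracy) Let $1\le x\le Q/\ell^C$. With probability at least $1-e^{-x}$, the principal unit eigenvector $v$ of every optimal $W$ satisfies*
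$$v^*_{\rm JABF}\le\frac1{T(v)}\le\Big(1+\frac{x\ell^C}{Q}\Big)v^*_{\rm MISDR}.$$

(c) *(Lower Bounds) If $Q\ge\ell^C$, then*
$$\Pr(\text{every optimal }W\text{ has rank one})\ge c,\qquad\Pr\Big(R\ge1+\frac{\ell^{-C}}{Q}\Big)\ge\ell^{-C}\alpha^2.$$

Part (c) shows that the exponent $2$ in (a) and the rate $1/Q$ in (b) cannot be improved. Some lower bound on $Q$ is needed there, since $R=1$ for $Q\le3$. On the event in (a), the Gaussian randomization procedure of [4] returns a globally optimal solution to (JABF).

For fixed $n\ge2$, $M\to\infty$, and $Q/M\to a$, the two theorems give three regimes.

| Admitted fraction | Ratio $R$ | $\Pr(R=1)$ |
|---|---|---|
| $a=0$ | tends to $1$ in probability | tends to $1$ |
| $0<a<\alpha^*$ | $1+O(1/M)$ in probability | bounded away from $0$ and $1$ |
| $\alpha^*<a<1$ | tends to $R_n(a)>1$ in probability | tends to $0$ |

The exponent $2$ comes from the following deterministic consequence of complementary slackness.

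**Proposition 1 (Two Strong Users).** *Suppose that $\tau>0$ and that an optimal $W$ has rank at least two. Then there are distinct users $i,j$ with $h_i^HWh_i=h_j^HWh_j=\tau$ and*
$$\|h_i\|^2+\|h_j\|^2\ge4\tau.$$

*Proof.* Take $Q$ users served by $(W,\tau)$. Their max-min gain over $\mathcal D$ is $\tau$. By the minimax theorem, there is a probability vector $p$ on these users with
$$\Lambda=\sum_ip_ih_ih_i^H\preceq\tau I_n.$$
Since $\tau\le\operatorname{tr}(\Lambda W)\le\tau$, every user in the support of $p$ has $h_i^HWh_i=\tau$, and $\Lambda W=\tau W$. Hence the support contains at least two users, and $\operatorname{tr}\Lambda\ge2\tau$.

On the support, put $x_i=\|h_i\|^2/\tau-1\ge0$, so that $\sum_ip_ix_i\ge1$. Let $x_1\ge x_2$ be the two largest values. From $p_1\|h_1\|^2\le\tau$ we get $p_1\le1/(1+x_1)$. Therefore
$$1\le p_1x_1+(1-p_1)x_2\le\frac{x_1+x_1x_2}{1+x_1}.$$
Thus $x_1x_2\ge1$, which implies $x_1+x_2\ge2$. ∎

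## IV. Proof of Theorem 2

Positive constants $C,c$ depend only on $n,\alpha_0$ and may change from line to line. We write $f\lesssim g$, or $g\gtrsim f$, for $f\le\ell^Cg$. Since $\ell>1.25$, this notation absorbs constant factors. Unless stated otherwise, we assume
$$Q\ge\ell^{C_0},\tag{3}$$
where $C_0$ is a large constant chosen after all other constants in the arguments that use (3). Put
$$\sigma=\min\Big\{1,\frac{\ln(1/\alpha_0)-t^*}2\Big\},\quad t_0=\ln(1/\alpha_0)-\sigma,\quad J=[\ell-\sigma,\ell+\sigma],\quad\rho_0=\frac\sigma{4\ell}.$$
Every $t\in J$ satisfies $t\ge t_0>t^*$, $\ \ell/2\le t\le2\ell$, and $\alpha/e\le e^{-t}\le e\alpha$.

### A. Coarse Localization

**Lemma 1.** *There is a constant $c_0\in(0,1]$ such that $F(W,t)\le e^{-t-c_0\varepsilon(W)}$ for all $W\in\mathcal D$ and $t\ge t_0$.*

*Proof.* A sum of independent exponentials has a log-concave survival function. Hence $\psi(t)=t+\ln F(W,t)$ is concave, with $\psi(0)=0$. Write $\varepsilon=\varepsilon(W)$. If $\varepsilon>0$, then the density of $h^HWh$ vanishes at zero, so $\psi'(0)=1$. Since $\psi(t^*)\le0$ by (2), concavity gives $\psi(t_0)<0$.

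We can write $h^HWh=(1-\varepsilon)E+\varepsilon E'$, where $E$ is a unit exponential and $E'$ is an independent convex combination of unit exponentials. For $\varepsilon<1/2$, Jensen's inequality gives
$$F(W,t_0)\le\mathbb E\exp\Big(-\frac{t_0-\varepsilon E'}{1-\varepsilon}\Big)\le e^{-t_0/(1-\varepsilon)}\,\frac{1-\varepsilon}{1-2\varepsilon}.$$
Thus $\psi(t_0)\le-(t_0-1)\varepsilon+O(\varepsilon^2)$. By continuity and compactness, $\psi(t_0)\le-c_0\varepsilon$ on all of $\mathcal D$. Finally, $\psi(t)\le(t/t_0)\psi(t_0)\le\psi(t_0)$ for $t\ge t_0$. ∎

**Lemma 2.** *Let $S\subset\mathbb C^n$ be a Borel set with $M\Pr(h\in S)\le\mu$, where $\mu\ge1$, and let $0<u\le\mu$. With probability at least $1-C\mu^Ce^{-cu^2/\mu}$, the number of users in $S\cap H$ is within $u$ of $M\Pr(h\in S\cap H)$ for all sets $H$ of the form $\{h:h^HWh\ge s\}$ or $\{h:h^HWh>s\}$.*

*Proof.* By Bernstein's inequality, the number $m$ of users in $S$ is within $u/2$ of its mean, except with probability $2e^{-cu^2/\mu}$. In that case $m\le2\mu$. Given $m$, these users are i.i.d.

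The sets $H$ are halfspaces in the variable $hh^H$, so their Vapnik–Chervonenkis dimension is at most $n^2+1$. The Vapnik–Chervonenkis inequality [15] shows that all the counts are within $u/2$ of their conditional means, except with probability $8(m+1)^{n^2+1}e^{-u^2/(128m)}$. ∎

Put $\eta=\rho_0/12$. Let $\Omega$ be the event that $\ell-\eta\le T(w)\le\tau\le\ell+\eta$ for all unit $w$, and that $\varepsilon(W)\le\eta$ for all optimal $W$.

**Lemma 3.** $\Pr(\Omega^c)\le e^{-Q/\ell^C}\le\alpha^2$.

*Proof.* The set $S=\{h:\|h\|^2\ge\ell-\sigma\}$ contains every channel served at a level in $J$, and $M\Pr(h\in S)\lesssim Q$. Put $\eta'=c_0\eta/2$, and apply Lemma 2 with $\mu=\ell^CQ$ and $u=\eta'Q/4$. Under (3), the exceptional probability is as claimed.

The mean of $N(ww^H,\ell-\eta')$ is $Qe^{\eta'}>Q+u$. By Lemma 1, the mean of $N(W,\ell+\eta)$ is at most $Qe^{-\eta}<Q-u$. If $\varepsilon(W)>\eta$, then the mean of $N(W,\ell-\eta')$ is at most $Qe^{-\eta'}<Q-u$. Outside the exceptional event, these three facts imply $\Omega$. ∎

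### B. The Volume of Near-Optimal Beamformers

A *site* is a pair $\xi=(w,t)$ with $\|w\|=1$ and $t\in J$. We integrate over sites using the uniform probability measure in $w$ and Lebesgue measure in $t$. Put $D=2n-1$ and
$$U_\rho(\xi)=\{(W,s)\in\mathcal D\times\mathbb R:\ \|W-ww^H\|\le\rho,\ |s-t|\le\rho\}.$$
For a unit vector $v$ and $r\le1$, the set $\{w:\|ww^H-vv^H\|\le r\}$ has measure $r^{2n-2}$. Hence, for every fixed pair $(W,s)$,
$$\int\mathbf 1\{(W,s)\in U_\rho(\xi)\}\,d\xi\le(2\rho)^D.\tag{4}$$

For an integer $L\ge0$, define the event that $\xi$ is optimal to within $L$ users, and the expected volume of such sites:
$$A_L(\xi)=\Big\{N(ww^H,t)\ge Q-L,\ \ \max_{W\in\mathcal D}N(W,t)\le Q+L\Big\},\qquad V(L)=\int\Pr(A_L(\xi))\,d\xi.$$

We bound $V(L)$ by inserting users that force the optimum to lie near $\xi$. Complete $w$ measurably to an orthonormal basis. In this basis write $h=g\cdot(1,z)$, with $g\in\mathbb C$ and $z\in\mathbb C^{n-1}$, and put $X=|g|^2$. Let
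$$\theta=\frac1{4\sqrt{(2n-2)\ell}}.$$
For $0<\delta\le1$, call $h$ a *$\delta$-pin* at $\xi$ if $t+\delta\le X\le t+2\delta$ and each of the $2n-2$ real coordinates of $z$ has absolute value in $[\theta,2\theta]$. The sign pattern of these coordinates is the *type* of the pin.

Every pin has $\|z\|^2\le1/4$ and is served by $(ww^H,t)$. Given $g$, we have $z\sim\mathcal{CN}(0,I_{n-1}/X)$, and $X\theta^2$ lies between two positive constants for a pin. Hence all types have the same probability, which lies between $c\alpha\delta$ and $C\alpha\delta$.

**Lemma 4.** *If $W\in\mathcal D$, $s\ge t$, and $(W,s)\notin U_{\delta/\theta}(\xi)$, then there is a type such that $(W,s)$ serves no $\delta$-pin of that type.*

*Proof.* In the chosen basis, write
$$W=\begin{bmatrix}1-\nu&y^H\\y&B\end{bmatrix},\qquad h^HWh=X\big(1-\nu+2\operatorname{Re}(z^Hy)+z^HBz\big),\tag{5}$$
where $B\succeq0$ and $\operatorname{tr}B=\nu$. Choose the type whose signs oppose those of the real coordinates of $y$. Pins of this type have $\operatorname{Re}(z^Hy)\le-\theta\|y\|$. If one of them is served, then
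$$t\le s\le(t+2\delta)\big(1-3\nu/4-2\theta\|y\|\big).$$
It follows that $s-t\le2\delta$ and $2\theta(\nu+\|y\|)\le2\delta$. Since $\|W-ww^H\|\le\nu+\|y\|$, we obtain $(W,s)\in U_{\delta/\theta}(\xi)$. ∎

**Proposition 2 (Volume Bound).** *For all integers $L\ge1$, we have $V(L)\lesssim(L^2/Q)^D$.*

*Proof.* Let $\Phi=\sup_{L\ge1}V(L)(Q/L^2)^D$, which is finite because $V\le2$. Fix $L$ and put $K=C_1L$. Here $C_1\ge2$ is an integer constant so large that $K$ independent random pins include more than $2L$ of each type with probability at least $1/2$.

Put $\delta=K^2/Q$. If $\delta>1$, then $V(L)\le2\le C(L^2/Q)^D$, so assume $\delta\le1$. Let $Y$ be the number of $\delta$-pins at $\xi$ among the $M$ users. Its mean $\mu$ lies between $cK^2$ and $CK^2$. We split according to whether $Y\le\mu+j_0K$, where $j_0$ is an integer constant chosen below.

*Few pins.* Suppose that $A_L(\xi)$ holds, and add $K$ independent random pins. The pair $(ww^H,t)$ now serves at least $Q-L+K$ users. If each type was added more than $2L$ times, then by Lemma 4 every pair $(W,s)\notin U_{\delta/\theta}(\xi)$ with $s\ge t$ serves fewer than $Q-L+K$ users. The enlarged sample then lies in the event
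$$\mathcal O(\xi)=\{\text{all optimal pairs for the target }Q-L+K\text{ lie in }U_{\delta/\theta}(\xi)\}.$$

Now consider $M+K$ i.i.d. users, of whom $Y'$ are pins. Given the unordered sample, the last $K$ users are all pins with probability at most $(Y'/M)^K$. Unconditionally, this probability is $(\mu/M)^K$. (This comparison is a finite-sample form of the Mecke formula [16].) Since $\mathcal O(\xi)$ is symmetric in the users,
$$\tfrac12\Pr(A_L,\ Y\le\mu+j_0K)\le\Big(1+\frac{(j_0+1)K}\mu\Big)^K\Pr\nolimits_{M+K}(\mathcal O)\le e^{C(j_0+1)}\Pr\nolimits_{M+K}(\mathcal O).$$
By (4), $\int\Pr_{M+K}(\mathcal O(\xi))\,d\xi\le(2\delta/\theta)^D\lesssim(L^2/Q)^D$.

*Many pins.* The Chernoff bound with parameter $1/K$ gives
$$\Pr(Y>\mu+jK)\le e^{\mu/K^2-j}\le Ce^{-j}.$$
Chebyshev's inequality gives $\Pr(|Y-\mu|\le C_2K)\ge1/2$ for an integer constant $C_2$.

Samples conditioned on $Y=m$ and on $Y=m'$ can be coupled to differ in $|m-m'|$ users. Replacing one user changes every count by at most one. Averaging over $|m'-\mu|\le C_2K$, we find that for $\mu+jK<m\le\mu+(j+1)K$,
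$$\Pr(A_L\mid Y=m)\le2\Pr(A_{L_j}),\qquad L_j=L+(j+1+C_2)K\le C(j+1)L.$$
Consequently,
$$\int\Pr(A_L,\ Y>\mu+j_0K)\,d\xi\le C\Phi\Big(\frac{L^2}Q\Big)^D\sum_{j\ge j_0}(j+1)^{2D}e^{-j}.$$
Choose $j_0$ so that the right side is at most $(\Phi/2)(L^2/Q)^D$. Adding the two cases and taking the supremum over $L$ gives $\Phi\le\ell^C+\Phi/2$. ∎

We next separate the users who matter near a site from the rest. For $0<\rho\le\rho_0$, let $Y_\rho(\xi)$ be the number of users in
$$S_\rho(\xi)=\big\{h:\ \big||w^Hh|^2-t\big|\le\rho(1+\|h\|^2)\big\}.$$
A channel outside $S_\rho(\xi)$ is either served with strict inequality by all pairs in $U_\rho(\xi)$ or served by none of them.

The variables $X=|w^Hh|^2$ and $Z=\|h\|^2-X$ are independent, with laws ${\rm Exp}(1)$ and ${\rm Gamma}(n-1,1)$. On $S_\rho(\xi)$ we have $|X-t|\le2\rho(1+t+Z)$. Therefore
$$\Pr(h\in S_\rho(\xi)\mid Z)\lesssim\alpha\rho(1+Z)e^{2\rho Z},\qquad\mathbb EY_\rho\lesssim Q\rho.\tag{6}$$

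**Proposition 3 (Decoupling).** *Let $0<\rho\le\rho_0$, and let $L\ge0$ be an integer. Let $G(\xi)$ be a measurable family of events, each determined by the unordered list of channels in $S_\rho(\xi)$. Then*
$$\int\Pr\big(G\cap A_{L+Y_\rho}\big)\,d\xi\lesssim Q^{-D}(1+L+Q\rho)^{2D}\,\sup_\xi\mathbb E\big[\mathbf 1_G(1+Y_\rho)^{4n}\big].$$

*Proof.* By (6), there is a positive integer $m_0\lesssim1+Q\rho$ with $\Pr(Y_\rho\le m_0)\ge1/2$ for all $\xi$. Condition on the channels in $S_\rho(\xi)$, and suppose there are $m$ of them. The other channels are i.i.d. on the complement. For every $m'\le m_0$, this sample can therefore be coupled with one conditioned only on $Y_\rho=m'$ so that they differ in at most $m+m_0$ users.

Thus the conditional probability of $A_{L+m}$ is at most $2\Pr(A_{L+2m+m_0})$, and the integral is at most
$$2\sum_{m\ge0}V(L+2m+m_0)\sup_\xi\Pr(G,\ Y_\rho=m).$$
Apply Proposition 2 and the bound $\Pr(G,Y_\rho=m)\le(1+m)^{-4n}\,\mathbb E[\mathbf 1_G(1+Y_\rho)^{4n}]$. The series converges because $4n=2D+2$. ∎

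To apply this at the optimum, suppose that $\Omega$ holds and $\rho\le\rho_0$. Let $W$ be optimal, with principal unit eigenvector $v$ and $\varepsilon(W)\le\rho/2$. Call a site *attached* to $W$ if
$$\|ww^H-vv^H\|\le\rho/2,\qquad\tau<t\le\tau+\rho/2.$$
The attached sites have measure $(\rho/2)^D$. At each of them,
$$(W,\tau)\in U_\rho(\xi)\quad\text{and}\quad A_{Y_\rho}(\xi)\text{ holds}.\tag{7}$$
Indeed, no matrix serves $Q$ users at a level $t>\tau$, while $N(ww^H,t)\ge N(W,\tau)-Y_\rho$.

### C. Proof of Parts (a) and (b)

*Part (b).* By taking $C\ge C_0$ in the statement, we may assume (3). For an optimal $W$ with principal unit eigenvector $v$, put
$$\Delta(W)=\varepsilon(W)+\tau-T(v).$$
On $\Omega$ we have $\Delta(W)\le3\eta=\rho_0/4$.

Let $1/Q\le\rho\le\rho_0$. Suppose that $\Omega$ holds and that some optimal $W$ has $\rho/4<\Delta(W)\le\rho/2$. At every attached site, both $(W,\tau)$ and $(vv^H,T(v))$ lie in $U_\rho(\xi)$. Hence the sets
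$$H_1=\{h:h^HWh\ge\tau\},\qquad H_2=\{h:|v^Hh|^2>T(v)\}$$
agree outside $S_\rho(\xi)$. The first contains at least $Q$ users, and the second contains fewer than $Q$. However, by Lemma 1, their Gaussian measures satisfy
$$M\big(\Pr(H_2)-\Pr(H_1)\big)\ge Me^{-T(v)}\big(1-e^{-c_0\Delta(W)}\big)\ge cQ\rho.$$
So the conclusion of Lemma 2 fails for $S=S_\rho(\xi)$, $\mu=\ell^CQ\rho$, and $u=cQ\rho/3$. Call this failure event $G(\xi)$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathbb E\big[\mathbf 1_G(1+Y_\rho)^{4n}\big]\lesssim(Q\rho)^Ce^{-Q\rho/\ell^C}.$$
Using (7) and Proposition 3, and dividing by $(\rho/2)^D$, we get
$$\Pr\big(\Omega,\ \text{some optimal }W\text{ has }\rho/4<\Delta(W)\le\rho/2\big)\lesssim(Q\rho)^Ce^{-Q\rho/\ell^C}.$$

Sum this over the values $\rho=2^{k+2}x\ell^{C_3}/Q\le\rho_0$ with $k\ge0$, and add $\Pr(\Omega^c)$. For a large constant $C_3$ and $1\le x\le Q/\ell^{C_3}$, this yields
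$$\Pr\big(\Omega,\ \text{every optimal }W\text{ has }\Delta(W)\le x\ell^{C_3}/Q\big)\ge1-e^{-x}.\tag{8}$$
On $\Omega$ we have $T(v)\ge1$, so $\tau/T(v)\le1+\Delta(W)$. This proves (b). ∎

*Part (a).* First assume (3), and put $\rho=4\ell^{C_3+1}/Q\le\rho_0$. By (8) with $x=2\ell$, outside an event of probability $\alpha^2$, the event $\Omega$ holds and every optimal $W$ has $\varepsilon(W)\le\rho/2$.

Suppose that one such $W$ has rank at least two. By Proposition 1 and (7), at each attached site there are two users in $S_\rho(\xi)$ whose squared norms sum to at least $4\tau\ge4t-1$. Let $G(\xi)$ be the event that two users in $S_\rho(\xi)$ have squared norms summing to at least $4t-1$.

On $S_\rho(\xi)$ we have $\|h\|^2\le t+2+(1+2\rho)Z$. Hence the sum $\bar Z$ of the two users' $Z$-variables is at least $2\ell-9$. For a fixed pair of users, $\bar Z$ has law ${\rm Gamma}(2n-2,1)$. A union bound over pairs, together with (6), gives
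$$\mathbb E\big[\mathbf 1_G(1+Y_\rho)^{4n}\big]\lesssim(Q\rho)^2\;\mathbb E\big[(1+\bar Z)^2e^{2\rho\bar Z}\mathbf 1\{\bar Z\ge2\ell-9\}\big]\;\mathbb E(3+Y_\rho)^{4n}\lesssim e^{-2\ell}=\alpha^2.$$
Here we used $Q\rho\lesssim1$ and $\rho\ell\le1/4$. Applying Proposition 3 and dividing by $(\rho/2)^D$ proves (a) under (3).

Now let $Q<\ell^{C_0}$, and put $s=\ell-\ln(16\ell)$. If $s\le0$, then $\ell$ is bounded, and (a) is trivial for large $C$. Otherwise, for a fixed unit vector $w$, the count $N(ww^H,s)$ is binomial with mean $16Q\ell$. Thus $\Pr(\tau<s)\le e^{-2Q\ell}\le\alpha^2$. If $\tau\ge s$, then by Proposition 1 an optimum of higher rank requires two users with squared norms summing to at least $4s$. This has probability $\lesssim M^2\alpha^4=Q^2\alpha^2\lesssim\alpha^2$. ∎

### D. Proof of Part (c)

We find near-optimal sites $\xi$ for which $S_\rho(\xi)$ contains no user. We then insert a bounded number of users that decide the rank of the optimum.

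*Step 1: There is a constant integer $L\ge1$ with $V(L)\gtrsim Q^{-D}$.* For $\rho\le\rho_0$, let $\mathcal E_\rho$ be the event that $\Omega$ holds and some optimal $W$ has $\varepsilon(W)\le\rho/2$. If $\Pr(\mathcal E_\rho)\ge1/2$, then (7) and Proposition 3 give
$$\tfrac12(\rho/2)^D\le V(L)+\ell^CQ^{-D}(1+Q\rho)^{2D}\sup_\xi\mathbb E\big[\mathbf 1\{Y_\rho>L\}(1+Y_\rho)^{4n}\big].\tag{9}$$
We bound the last term using $\Pr(Y_\rho=m)\le(\mathbb EY_\rho)^m/m!$.

By (a) and Lemma 3, there is a constant $\ell_1$ such that $\Pr(\mathcal E_\rho)\ge1/2$ for every $\rho>0$ when $\ell\ge\ell_1$. In this case take $L=D$. If $\mathbb EY_\rho\le1$, the expectation in (9) is $\lesssim(Q\rho)^{D+1}$. Choosing $Q\rho=\ell^{-C}$ with $C$ large makes the last term at most half the left side.

If $\ell<\ell_1$, then (8) with $x=1$ gives $\Pr(\mathcal E_\rho)\ge1/2$ for $\rho=C/Q$. Now $\mathbb EY_\rho$ is bounded, so a large constant $L$ makes the last term at most half the left side. Since $V$ is nondecreasing, the larger of the two values of $L$ works in both cases.

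*Step 2: Sites with $Y_\rho=0$.* Choose a new $\rho=\ell^{-C_4}/Q$. For a large constant $C_4$, Proposition 3 gives
$$\int\Pr(A_L,\ Y_\rho\ge1)\,d\xi\le\ell^CQ^{-D}\cdot Q\rho\le V(L)/2.$$
Hence, for some $j\in\{0,\ldots,2L\}$, the events
$$\mathcal B(\xi)=A_L(\xi)\cap\{Y_\rho(\xi)=0\}\cap\{N(ww^H,t)=Q-L+j\}$$
satisfy
$$\int\Pr(\mathcal B(\xi))\,d\xi\gtrsim Q^{-D}.\tag{10}$$

*Step 3: Inserting users.* Put
$$\delta=\theta\rho,\qquad K=2^{2n-2}(2L+1)+2L+2,\qquad M^\circ=M+K,\qquad Q^\circ=Q+K-L.$$
We mark quantities for the problem with parameters $(M^\circ,Q^\circ)$ by a circle. To a sample in $\mathcal B(\xi)$, add the following $K$ users:

- $2L+1$ $\delta$-pins of each type, and $2L-j$ further $\delta$-pins;
- $j$ *idle* users with $\|h\|^2\le1/2$;
- two *special* users in $S_\rho(\xi)$, specified below.

The users in $S_\rho(\xi)$ are then exactly the $K-j$ new users who are not idle. Every pair in $U_\rho(\xi)$ serves exactly $Q-L+j$ old users and no idle user. It therefore serves $Q^\circ$ users if and only if it serves all the pins and both special users. By Lemma 4, a pair outside $U_\rho(\xi)$ at a level $s\ge t$ serves at most
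$$Q+L+K-(2L+1)=Q^\circ-1$$
users.

*Design I (rank one).* Let the special users be two more $\delta$-pins. Then $(ww^H,t)$ serves $Q^\circ$ users, so $\tau^\circ\ge t$ and all optimal pairs lie in $U_\rho(\xi)$. A user served with equality by an optimal pair lies in $S_\rho(\xi)$ and is thus a pin. Its squared norm is at most $\frac54(t+2\delta)<2\tau^\circ$. By Proposition 1, every optimal matrix has rank one.

*Design II (a positive gap).* Put $\gamma=\delta/(24\ell)$ and $\kappa=\theta/(200\ell^2)$. Let $\mathbf e_1$ be the first coordinate vector of $\mathbb C^{n-1}$. Take one special user for each sign in
$$t-2\gamma\le X\le t-\gamma,\qquad\|z\mp(1+1/\ell)\mathbf e_1\|\le\kappa.$$

Let $W_0=\operatorname{diag}(1-\nu_0,\nu_0,0,\ldots,0)$ with $\nu_0=\delta/(4t)$. Under $W_0$, each pin has gain at least $(t+\delta)(1-\nu_0)\ge t+\delta/2$. Each special user has $|z_1|^2\ge1+1/\ell$, so its gain is at least
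$$(t-2\gamma)(1+\nu_0/\ell)\ge t-2\gamma+\delta/(8\ell)=t+\gamma.$$
Since $(W_0,t+\gamma)\in U_\rho(\xi)$, we get $\tau^\circ\ge t+\gamma$. Again all optimal pairs lie in $U_\rho(\xi)$.

Next let $W$ have rank one, with $(W,t)\in U_\rho(\xi)$. In (5) we then have $\|y\|\le\rho$ and $\nu=\|W-ww^H\|^2\le\rho^2$. One of the special users has $\operatorname{Re}(z^Hy)\le\kappa\rho$, and both have $\|z\|\le3$. By (3), $9\rho\le2\kappa$. The gain of that user is therefore at most
$$(t-\gamma)(1+2\kappa\rho+9\rho^2)\le t-\gamma+8\ell\kappa\rho=t-\frac\delta{24\ell}+\frac\delta{25\ell}<t.$$
So no rank-one matrix serves $Q^\circ$ users at level $t$. Hence $\tau_1^\circ<t$, and $R^\circ-1\ge\gamma/(2\ell)\gtrsim1/Q$.

*Step 4: The probability of each design.* Each type of pin has probability $\gtrsim\alpha\delta\gtrsim1/M$. An idle user has constant probability. In Design II, the interval for $X$ has probability at least $\gamma e^{-t}\gtrsim1/M$. On the prescribed ball, which has volume $\gtrsim1$, the conditional density of $z$ is
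$$(X/\pi)^{n-1}e^{-X\|z\|^2}\ge ce^{-t(1+2/\ell)^2}\ge c\alpha.$$
So each of the two special regions has probability $\gtrsim\alpha/M$.

Among $M^\circ$ i.i.d. users, there are $\binom{M^\circ}{K-j}\ge cM^{K-j}$ choices for the index set of the users in $S_\rho(\xi)$. Different choices give disjoint events. Since $K$ is constant, Design I occurs at $\xi$ with probability $\gtrsim\Pr(\mathcal B(\xi))$, and Design II with probability $\gtrsim\alpha^2\Pr(\mathcal B(\xi))$.

In either design all optimal pairs lie in $U_\rho(\xi)$. By (4), a given sample realizes a design only on a set of sites of measure at most $(2\rho)^D\lesssim Q^{-D}$. Integrating over $\xi$ and using (10), we obtain
$$\Pr\nolimits_{M^\circ}(\text{every optimal matrix has rank one})\gtrsim1,\qquad\Pr\nolimits_{M^\circ}\big(R^\circ\ge1+\ell^{-C}/Q\big)\gtrsim\alpha^2.\tag{11}$$

Finally, let $(M^\circ,Q^\circ)$ be any pair satisfying the hypotheses of (c), with $C$ large. Set $M=M^\circ-K$ and $Q=Q^\circ-K+L$. Since $L\le K/2$, $\alpha^\circ<1/2$, and $Q\ge Q^\circ/2$, we have
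$$\alpha^\circ/2\le\alpha\le\alpha^\circ,\qquad\ell^\circ\le\ell\le2\ell^\circ.$$
Thus $(M,Q)$ satisfies $Q\le\alpha_0M$ and (3), so (11) applies. Its second bound is the second claim of (c). Its first bound is a positive constant when $\ell^\circ$ is bounded, while (a) gives probability at least $1/2$ when $\ell^\circ$ is large. This proves the first claim. ∎

## V. Numerical Illustration

We evaluate the limit in Theorem 1 for $n=4$ and the three admitted fractions used in [4]. The entries are computed from gamma quantiles and are not simulation results.

| $a$ | limit of $1/v^*_{\rm JABF}$ | limit of $1/v^*_{\rm MISDR}$ | $R_4(a)$ |
|---|---|---|---|
| $1/4$ | $1.386$ | $1.386$ | $1$ |
| $1/2$ | $0.693$ | $0.918$ | $1.32$ |
| $3/4$ | $0.288$ | $0.634$ | $2.20$ |

The near-tightness observed in [4] at $Q=M/4$ persists as the network grows. The gap is $O(1/M)$ in probability, although a positive proportion of channel realizations remain inexact. At $Q=M/2$, near-tightness is a small-network effect: in the limit, the best beamformer needs about 32% more power than the relaxation indicates.

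We have not optimized the constants in Theorem 2, and we make no numerical claim from it for networks as small as those in [4]. It remains open to find the probability of exactness at $a=\alpha^*$, and to determine how the constants depend on $n$.
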